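\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Law}{Law}

\title{Cyclic Quantizers with Sufficiently Many Levels Are the Unique Minimax Side-Information for a Gaussian Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best $k$-level description of a real parameter that a helper can give to an estimator holding $n$ independent samples. The loss is quadratic, and $k$ is any integer above an absolute constant, which we do not compute. For a Gaussian mean on the real line with known variance, and for every $n$, we find the minimax risk exactly and prove that the only optimal quantizers are the cyclic uniform ones with one specific step. For regular finite-alphabet families and for the Bernoulli family, we obtain the exact limit of $n$ times the minimax risk at fixed $k$. In these models we also find the corresponding limit of the Bayes risk for every continuous prior density.
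\end{abstract}

\section{Introduction}
In a regular one-parameter model, $n$ independent and identically distributed (i.i.d.) samples allow a mean squared error of about $V(\theta)/n$, where $V$ is the inverse Fisher information. An estimator can do much better on a well-chosen subset of the parameter space, at the price of doing worse elsewhere. A helper who knows $\theta$ can exploit this by splitting the space into $k$ such subsets and announcing the one that contains $\theta$.

This problem was introduced by Wetterwald, Shayevitz and Wigger \cite{WSW}, who asked for the best quantizer and the resulting minimax risk. For finite alphabets and large $n$, they proved a lower bound of order $1/(nk^2)$. Their upper bound has order $\ln(nk^2)/(nk^2)$, and order $\ln(k)/(nk^2)$ for Bernoulli samples. It uses a \emph{cyclic} quantizer, which cuts the line into equal cells and reports the cell index modulo $k$.

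In this paper, we prove a lower bound that \emph{equals} the risk of a cyclic quantizer, for every fixed $k$ above an absolute constant $k_0$. For a Gaussian mean on the line, equality holds at every sample size, and the optimum is unique up to shifts, relabeling and ties at the cell boundaries. For regular finite-alphabet families, equality holds in the limit $n\to\infty$. Thus the step and the estimator in \cite{WSW} can be improved, and we find the best ones, but the form of the quantizer cannot.

An exact statement at fixed $k$ leaves no room for error terms, however small they are in $k$. We show that the set on which an estimator has small risk is a chain of short, well-separated intervals. We then treat the Bayes risk of a prior on this chain as an energy, including all interactions between the intervals, and prove that it lies above its tangent plane at the best equally spaced chain. Approximations serve only to establish the sign of the remainder, so they cost nothing in the final bound.

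\textbf{Related work}. The closest work is \cite{WSW}. With a prior on $\theta$, the problem is a fixed-rate scalar version of Wyner--Ziv coding \cite{WZ}, and cyclic quantizers are the one-dimensional nested lattice codes of Zamir, Shamai and Erez \cite{ZSE}. Servetto \cite{Servetto}, Liu et al.\ \cite{Liu} and Mayekar et al.\ \cite{Mayekar} analyze such codes. In particular, the balance between quantization and decoding errors, and the resulting loss at high rate, appear for nested lattices in \cite{Liu}. Rebollo-Monedero et al.\ \cite{Rebollo} develop a high-rate theory in which the rate is a conditional entropy. Tu, Li and Blum \cite{Tu} give necessary conditions for optimal scalar quantizers, and Varasteh et al.\ \cite{Varasteh} observe numerically that optimized encoders are periodic in a related zero-delay problem. We know of no earlier proof that a cyclic quantizer is exactly optimal among all $k$-level quantizers.

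Three ideas are borrowed. The prior on the two endpoints of a short interval comes from Casella and Strawderman \cite{CS}. Deriving equal spacing from convexity is a standard method in one-dimensional crystallization \cite{BL}. Our treatment of boundary terms in the uniqueness proof follows the pattern of admissibility proofs for location parameters \cite{Brown66}.

\section{Problem Setup and Main Results}
Let $\{P_\theta\}_{\theta\in\J}$ be a family indexed by an interval. The helper sends $M=g(\theta)\in\{1,\dots,k\}$. The estimator observes $M$ and i.i.d.\ samples $X^n$ from $P_\theta$, and outputs a real number $\hat\theta=\phi(M,X^n)$. The minimax risk and the Bayes risk for a prior density $w$ are
\begin{equation}
R^\star_{n,k}:=\inf_{g,\phi}\sup_{\theta\in\J}\E_\theta(\hat\theta-\theta)^2,\qquad
R^w_{n,k}:=\inf_{g,\phi}\int_\J w(\theta)\,\E_\theta(\hat\theta-\theta)^2\,d\theta .
\end{equation}
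The map $\phi$ is measurable. The map $g$ is arbitrary in the first definition and measurable in the second.

We call $g$ \emph{cyclic with step $L$} if, for some $a\in\RR$ and after relabeling the messages, $g(\theta)\equiv j \pmod k$ for an integer $j$ nearest to $(\theta-a)/L$. Ties may be broken arbitrarily.

We work with the following two models.
\begin{itemize}
\item \textit{Model G:} $\J=\RR$ and $P_\theta=\mathcal N(\theta,\sigma^2)$ with $\sigma>0$ known. We put $V(\theta):=\sigma^2$.
\item \textit{Model F:} $\J$ is a compact interval of positive length and $P_\theta$ is a strictly positive pmf on a finite set. The map $\theta\mapsto P_\theta$ is one-to-one and continuously differentiable, with positive Fisher information $1/V(\theta)$. We also include the Bernoulli-$\theta$ family on $\J=[0,1]$, with $V(\theta):=\theta(1-\theta)$.
\end{itemize}

To define our constants, let $Z$ be standard normal with density $\varphi$. For a measure $\mu$ with bounded mass on unit intervals, put
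\begin{equation}
p_\mu(y):=\int\varphi(y-t)\,d\mu(t),\qquad
v_\mu(y):=\min_{a\in\RR}\int(a-t)^2\varphi(y-t)\,d\mu(t).\label{eq:v}
\end{equation}
For $\mu\ne0$ the minimizer is the posterior mean $f_\mu(y)=y+p_\mu'(y)/p_\mu(y)$.

An index $s\in\{0,1\}$ distinguishes the minimax problem ($s=0$) from the Bayes problem ($s=1$). Let $U_0$ be uniform on $\{-1,1\}$ and $U_1$ uniform on $[-1,1]$. Define
\begin{equation}
\pi_{s,T}:=\sum_{i\in\ZZ}\Law\Big(iT+\frac{T}{2k}U_s\Big),\qquad
\beta_s(T):=\int_0^T v_{\pi_{s,T}}=1-\int_0^T\frac{(p_{\pi_{s,T}}')^2}{p_{\pi_{s,T}}}.
\end{equation}
The last equality is Brown's identity, and follows from $v_\mu=p_\mu+p_\mu''-(p_\mu')^2/p_\mu$. Finally, set
\begin{equation}
\tau:=4\sqrt{\ln k},\qquad h:=\frac{\tau}{2k},\qquad
c_k:=\min_{|T-\tau|\le1}\beta_0(T),\qquad b_k:=\min_{|T-\tau|\le1}\beta_1(T).
\end{equation}
There is an absolute constant $k_0$ for which all the statements below hold.

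\begin{proposition}[The constants]\label{prop}
For $k\ge k_0$, each $\beta_s$ has a unique minimizer $T^{(s)}$ in $[\tau-1,\tau+1]$. As $k\to\infty$,
\begin{equation}\label{eq:exp}
c_k=\frac{4\ln k+\ln(2\pi\ln k)+2+o(1)}{k^2},\qquad
b_k=\frac{4\ln k+\ln(18\pi\ln k)+2+o(1)}{3k^2}.
\end{equation}
\end{proposition}

\begin{theorem}[Exact optimality and uniqueness]\label{thm:1}
In Model G, for all $k\ge k_0$ and $n\ge1$,
\begin{equation}
R^\star_{n,k}=c_k\,\sigma^2/n .
\end{equation}
A quantizer belongs to a pair $(g,\phi)$ attaining this risk if and only if it is cyclic with step $T^{(0)}\sigma/(k\sqrt n)$. For each such quantizer, the optimal estimator is unique up to null sets.
\end{theorem}

\begin{theorem}[Finite alphabets]\label{thm:2}
In Model F, let $V_{\max}:=\max_\J V$. For every fixed $k\ge k_0$,
\begin{equation}
\lim_{n\to\infty}nR^\star_{n,k}=c_kV_{\max},
\end{equation}
and cyclic quantizers with step $T^{(0)}\sqrt{V_{\max}/n}/k$ attain the limit.

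Moreover, suppose that $(g_n,\phi_n)$ attains the limit and that $V(\theta_0)=V_{\max}$ at an interior point $\theta_0$. Then every subsequence has a further subsequence along which $t\mapsto g_n(\theta_0+t\sqrt{V_{\max}/n})$ converges to a cyclic quantizer with step $T^{(0)}/k$, pointwise off its cell boundaries.
\end{theorem}

\begin{theorem}[Bayes risk]\label{thm:3}
In Models G and F, for every fixed $k\ge k_0$ and every continuous prior density $w$ on $\J$,
\begin{equation}
\lim_{n\to\infty}nR^w_{n,k}=b_k\int_\J w(\theta)V(\theta)\,d\theta .
\end{equation}
In Model G, cyclic quantizers with step $T^{(1)}\sigma/(k\sqrt n)$ attain the limit.
\end{theorem}

\begin{remark}
In Model F, the $\ln n$ in the upper bound of \cite{WSW} can thus be removed, whereas the $\ln k$ cannot. For Bernoulli samples, $\lim_n nR^\star_{n,k}=c_k/4$. The estimator of \cite{WSW} outputs cell midpoints. By Theorem~\ref{thm:1} this is strictly suboptimal in Model G, where the optimal estimator is a smooth function of the sample mean.
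\end{remark}

\begin{remark}
In Model G, Theorem~\ref{thm:3} solves fixed-rate scalar Wyner--Ziv quantization with $k\ge k_0$ levels in the high-correlation limit, for any continuous source density and additive Gaussian side-information noise. We have not computed $k_0$, and we make no claim for $2\le k<k_0$.
\end{remark}

\section{Achievability Proof (Theorems~\ref{thm:1}--\ref{thm:3})}

\subsection{Scheme}
Fix $s$, and put $\ell:=T^{(s)}/k$ and $f_*:=f_\mu$ for $\mu=\pi_{s,T^{(s)}}$. The function $f_*$ is smooth and odd, and $f_*(y)-y$ has period $k\ell$. Choose a positive continuous function $\bar V\ge V$ on $\J$, with $\bar V=\sigma^2$ in Model G. Extend $V$ and $\bar V$ continuously by constants outside $\J$, and let $\psi$ be a primitive of $\bar V^{-1/2}$.

\textit{Helper:} With $t:=\sqrt n\,\psi(\theta)$, find an integer $j$ nearest to $t/\ell$ and send $M\equiv j\pmod k$.

\textit{Estimator:} First compute a preliminary estimate $\tilde\theta$. For Gaussian and Bernoulli samples, this is the sample mean. Otherwise, extend the family linearly to a slightly larger compact interval on which the conditions of Model F still hold. Let $\tilde\theta$ minimize $\sum_x(\hat P(x)-P_\vartheta(x))^2/P_\vartheta(x)$ over $\vartheta$ in that interval, where $\hat P$ is the type of $X^n$.

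Then, with an independent standard normal $Z'$, set
\begin{equation}
Y:=\sqrt n\,\psi(\tilde\theta)+\sqrt{1-V(\tilde\theta)/\bar V(\tilde\theta)}\,Z',\qquad
\hat t:=M\ell+f_*(Y-M\ell),\qquad \hat\theta:=\psi^{-1}(\hat t/\sqrt n).
\end{equation}
Averaging $\hat\theta$ over $Z'$ gives a deterministic estimator whose risk is no larger.

\subsection{Analysis}
A \emph{rule} is a measurable map $f:\RR\to\RR$. Its risk in the unit Gaussian model is
\[
r_f(t):=\E\,(f(t+Z)-t)^2\in[0,\infty].
\]

\begin{lemma}\label{lem:cells}
Let $k\ge k_0$ and $0<\rho\le2h^2$. For every rule $f$, the set $\{r_f\le\rho\}$ is a union of compact intervals, possibly points, of lengths at most $3h$ and at mutual distances at least $\tau-1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cells}.\end{proof}

Let $e:=t-j\ell\in[-\ell/2,\ell/2]$. By periodicity, $\hat t-t=f_*(e+Y-t)-e$. We claim that, uniformly in $\theta$,
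\begin{equation}\label{eq:ach}
n\,\E_\theta(\hat\theta-\theta)^2=\bar V(\theta)\,r_{f_*}(e)+o(1)\qquad(n\to\infty).
\end{equation}
In Model G this holds without the error term, because $Y-t$ is standard normal.

In Model F, it suffices by compactness to consider sequences $\theta_n\to\theta$ along which $e$ converges. Under $P_{\theta_n}$, the variable $\sqrt n(\tilde\theta-\theta_n)$ has bounded fourth moments and converges in law to $\mathcal N(0,V(\theta))$. This is clear for the sample mean. In the other case, put $\Delta_n:=\sqrt n(\hat P-P_{\theta_n})$. The map $\vartheta\mapsto P_\vartheta$ is bi-Lipschitz and its entries are bounded away from zero. Hence $\sqrt n|\tilde\theta-\theta_n|$ is at most a constant times $\|\Delta_n\|_2$, which gives the moment bound. At $\vartheta=\theta_n+a/\sqrt n$, the criterion multiplied by $n$ equals
\[
\sum_x\frac{(\Delta_n(x)-a\dot P_\theta(x))^2}{P_\theta(x)}+o_P(1),
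\]
uniformly for bounded $a$. Thus $\sqrt n(\tilde\theta-\theta_n)=V(\theta)\sum_x\Delta_n(x)\dot P_\theta(x)/P_\theta(x)+o_P(1)$, which gives the limit law.

It follows that $Y-t$ converges in law to $Z$, with bounded fourth moments. Since $f_*(y)-y$ is bounded and continuous, \eqref{eq:ach} follows.

Unfolding the periodic integral that defines $\beta_s$ gives
\begin{equation}\label{eq:unfold}
\beta_s(T^{(s)})=\E\, r_{f_*}(\ell U_s/2).
\end{equation}
Take $s=0$. Since $r_{f_*}$ is even, $r_{f_*}(\pm\ell/2)=c_k$. By \eqref{eq:exp}, $c_k\le2h^2$. As $\ell<\tau-1$, Lemma~\ref{lem:cells} shows that $r_{f_*}\le c_k$ on all of $[-\ell/2,\ell/2]$. Choosing $\bar V\equiv\max V$ in \eqref{eq:ach} proves achievability in Theorems~\ref{thm:1} and~\ref{thm:2}.

Take $s=1$. As a function of $t$, the quantity $r_{f_*}(e)$ is bounded and $\ell$-periodic, with mean $b_k$ by \eqref{eq:unfold}. By the Riemann--Lebesgue lemma for periodic functions, the integral of \eqref{eq:ach} against $w$ tends to $b_k\int w\bar V$. Choose $\bar V=V$, or $\bar V=V+\epsilon$ with $\epsilon\downarrow0$ for the Bernoulli family. This proves achievability in Theorem~\ref{thm:3}.

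\section{Converse Proof (Theorems~\ref{thm:1}--\ref{thm:3})}
We begin with some definitions and the key lemma. For a finite measure $\mu$, put $B(\mu):=\int_\RR v_\mu$. By \eqref{eq:v},
\begin{equation}\label{eq:basic}
\int r_f\,d\mu\ge B(\mu)\quad\text{for every rule } f,\qquad\qquad v_{\mu+\nu}\ge v_\mu+v_\nu .
\end{equation}

Fix $s$. A \emph{chain} is a sequence of cells $[x_i-hu_i,x_i+hu_i]$ with $0\le u_i\le2$ and spacings $T_i:=x_{i+1}-x_i\ge\tau-1$. Its measure is
\begin{equation}
\mu:=\sum_i\nu_i,\qquad \nu_i:=u_i^s\,\Law(x_i+hu_iU_s),
\end{equation}
with $0^0=1$. For $s=0$, this puts mass $1/2$ at each endpoint of each cell. For $s=1$, it is Lebesgue measure on the cells divided by $2h$.

For a finite chain with cells $1,\dots,N$, define the \emph{energy} $H:=B(\mu)$, and set $T_N:=\tau+2$ by convention. For a two-sided chain in which $(u_i,T_i)$ is $N$-periodic, define $H:=\int_{x_0}^{x_N}v_\mu$. Finally, put
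\[
T_*:=T^{(s)},\qquad u_*:=T_*/\tau,\qquad \gamma:=\frac1{2k^2},\qquad
d_i:=\min\{1,(u_i-u_*)^2+(T_i-T_*)^2\}.
\]
We call a two-sided chain \emph{ideal} if all $d_i$ vanish. Its cells have length $T_*/k$.

\begin{lemma}\label{lem:chain}
For $k\ge k_0$ and $s\in\{0,1\}$, there are numbers $\kappa>0$ and $\lambda=\kappa\tau+sb_k$ such that, for all $N$, every $N$-cell or $N$-periodic chain satisfies
\begin{equation}\label{eq:chain}
H\ge\sum_{i=1}^N\big[(1-s)c_k+\lambda u_i-\kappa T_i+\gamma d_i\big].
\end{equation}
For $s=1$, moreover, $\lambda\le2h^2$ and $\kappa\tau(\tau+2)\le1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\subsection{One Gaussian Observation}
Let $f$ be a rule, $\I$ a compact interval, and $0<\rho\le c_k$. By Lemma~\ref{lem:cells}, the $N$ components of $A:=\{r_f\le\rho\}\cap\I$ form a chain. Take $s=0$. We have $H\le N\rho$ by \eqref{eq:basic}. Also $\tau\sum u_i=k|A|$ and $\sum T_i\le|\I|+\tau+2$. Lemma~\ref{lem:chain} therefore gives
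\begin{equation}\label{eq:window}
k|A|+\frac{N(c_k-\rho)}{\kappa}+\frac\gamma\kappa\sum_{i=1}^Nd_i\le|\I|+\tau+2 .
\end{equation}
Suppose $\rho<c_k$. Since $N\ge|A|/(3h)$, we get $|A|\le(|\I|+\tau+2)/(k+\epsilon)$ for some $\epsilon>0$ independent of $f$ and $\I$. Hence $k$ such sets cannot cover a long interval, and any rules $f_1,\dots,f_k$ satisfy
\begin{equation}\label{eq:mm}
\sup_{t\in\RR}\min_j r_{f_j}(t)\ge c_k .
\end{equation}

Next take $s=1$ and $A:=\{r_f\le\lambda\}\cap\I$. The same two lemmas give
\[
\int_Ar_f\ge2hH\ge\lambda|A|-2h\kappa(|\I|+\tau+2).
\]
In other words, $\int_\I(\lambda-r_f)_+\le2h\kappa(|\I|+\tau+2)$. Now use $\min_jr_{f_j}\ge\lambda-\sum_j(\lambda-r_{f_j})_+$ and $2hk=\tau$ to obtain
\begin{equation}\label{eq:bayes}
\int_\I\min_jr_{f_j}\ge\lambda|\I|-\kappa\tau(|\I|+\tau+2)\ge b_k|\I|-1 .
\end{equation}

In Model G, replace each $\phi(j,\cdot)$ by its conditional expectation given the sample mean, or by $0$ if its risk is infinite everywhere. This increases no risk. After scaling by $\sqrt n/\sigma$ we obtain rules $f_1,\dots,f_k$. Whatever the helper sends at $t$, the scaled risk is at least $\min_jr_{f_j}(t)$. So \eqref{eq:mm} proves $R^\star_{n,k}\ge c_k\sigma^2/n$.

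\subsection{Passing to the Limit}
In either model, fix estimators $\phi_n$ and an interior point $\theta_0$. Put $\sigma_n:=\sqrt{V(\theta_0)/n}$ and
\[
\Xi_{n,j}:=\frac{\phi_n(j,X^n)-\theta_0}{\sigma_n},\qquad r_{n,j}(t):=\E_{\theta_0+t\sigma_n}(\Xi_{n,j}-t)^2 .
\]
We claim that every subsequence has a further subsequence along which, for some rules $f_1,\dots,f_k$,
\begin{equation}\label{eq:lan}
\liminf_n r_{n,j}(t)\ge r_{f_j}(t)\qquad\text{for all }t\in\RR\text{ and all }j .
\end{equation}

By local asymptotic normality \cite[Thm.~7.2]{vdV}, the log-likelihood ratio of $\theta_0+t\sigma_n$ to $\theta_0$ is $tY_n-t^2/2+o_P(1)$ under $\theta_0$, where $Y_n$ converges in law to a standard normal. Regard $\Xi_{n,j}$ as an element of the compact space $[-\infty,\infty]$. Pass to a subsequence along which $(\Xi_{n,1},\dots,\Xi_{n,k},Y_n)$ converges in law under $\theta_0$, say to $(\Xi,Y)$.

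By Le Cam's third lemma \cite[Thm.~6.6]{vdV}, the limit under $\theta_0+t\sigma_n$ is the same law multiplied by the density $e^{tY-t^2/2}$. Under this law $Y\sim\mathcal N(t,1)$, and the conditional law of $\Xi$ given $Y$ does not depend on $t$. Put $f_j(y):=\E[\Xi_j\mid Y=y]$ where the conditional second moment is finite, and $f_j(y):=0$ elsewhere. The portmanteau theorem and Jensen's inequality give \eqref{eq:lan}.

Together, \eqref{eq:mm} and \eqref{eq:lan} show that $\liminf_n nR^\star_{n,k}\ge c_kV(\theta_0)$. Taking the supremum over $\theta_0$ proves the lower bound in Theorem~\ref{thm:2}.

For Theorem~\ref{thm:3}, let $\rho_n(\theta):=w(\theta)\,n\min_j\E_\theta(\phi_n(j,X^n)-\theta)^2$, extended by zero outside $\J$. Fix $S>0$. By \eqref{eq:bayes}, \eqref{eq:lan}, Fatou's lemma and the continuity of $w$, every interior $\theta_0$ satisfies
\[
\liminf_n\frac1S\int_0^S\rho_n\Big(\theta_0+\frac a{\sqrt n}\Big)da\ge w(\theta_0)V(\theta_0)\Big(b_k-\frac{\sqrt{V(\theta_0)}}S\Big).
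\]
The average on the left integrates over $\theta_0\in\RR$ to $\int\rho_n$, which is at most $n$ times the Bayes risk. Applying Fatou's lemma again and letting $S\to\infty$ completes the proof of Theorem~\ref{thm:3}.

\section{Uniqueness Proof (Theorems~\ref{thm:1} and~\ref{thm:2})}
In this section $s=0$ and $k\ge k_0$ is fixed. A density bound cannot detect a change to finitely many cells, so we must remove the boundary term from \eqref{eq:window}.

\begin{lemma}\label{lem:rigid}
Suppose that the sets $A_j:=\{r_{f_j}\le c_k\}$, $1\le j\le k$, cover $\RR$. Then, after relabeling, there is $a\in\RR$ such that, with $a_j:=a+jT_*/k$,
\[
A_j=a_j+T_*\ZZ+\Big[-\frac{T_*}{2k},\frac{T_*}{2k}\Big],\qquad f_j(y)=a_j+f_*(y-a_j)\ \text{ for almost all }y.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: Each chain is asymptotically ideal.} Apply \eqref{eq:window} with $\rho=c_k$ to each $f_j$, and use $\sum_j|A_j\cap\I|\ge|\I|$. This bounds the sums of the $d_i$ uniformly in $\I$. It also gives
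\[
-(k-1)(\tau+2)\le k|A_j\cap\I|-|\I|\le\tau+2 .
\]
Hence $\Psi_j(y):=\int_0^y(k\mathbf 1_{A_j}-1)$ is bounded. The components of $A_j$ thus form a two-sided chain with bounded spacings, and $D_j:=\sum_{i\in\ZZ}d_i<\infty$. In particular, $(u_i,T_i)\to(u_*,T_*)$ as $|i|\to\infty$.

Fix $j$, write $f=f_j$, and let $\mu$ be the measure of this chain. Let $y_i:=(x_i+x_{i+1})/2$. With the origin moved to $y_i$, the chain converges cell by cell, as $|i|\to\infty$, to an ideal chain that is symmetric about $0$. Since the spacings are bounded, $p_\mu$ is bounded away from zero and $f_\mu(y)-y$ is bounded. For the same reason, the bound $r_f\le c_k$ on $A_j$ implies
\begin{equation}\label{eq:L2}
\sup_z\int_z^{z+1}(f(y)-y)^2dy<\infty .
\end{equation}

\textit{Step 2: The energy of a long stretch.} Let $l\to-\infty$ and $m\to\infty$. Keep the cells $l+1,\dots,m$ in place and repeat $(u_i,T_i)_{l<i\le m}$ periodically. Call the resulting measure $\tilde\mu$. Its period is $y_m-y_l+o(1)$, and it agrees with $\mu$ on $[y_l,y_m]$.

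Let $y\in[y_l,y_m]$ be at distance $z$ from the nearer endpoint. Substituting each posterior mean into the minimum \eqref{eq:v} for the other measure gives $|v_\mu(y)-v_{\tilde\mu}(y)|\le Ke^{-z^2/4}$, with $K$ independent of $l$ and $m$. For fixed $z$ the difference tends to zero, because both chains have the same limit at each endpoint. By dominated convergence and Lemma~\ref{lem:chain} applied to $\tilde\mu$,
\begin{equation}\label{eq:stretch}
\int_{y_l}^{y_m}v_\mu\ge(m-l)c_k+\kappa\big(\Psi_j(y_m)-\Psi_j(y_l)\big)+\gamma D_j-o(1).
\end{equation}

\textit{Step 3: The boundary terms vanish.} Define
\[
J_i:=\iint(f(y)-t)^2\varphi(y-t)\big(\mathbf 1\{y<y_i\}-\mathbf 1\{t<y_i\}\big)\,d\mu(t)\,dy .
\]
Only pairs $(y,t)$ on opposite sides of $y_i$ contribute. By \eqref{eq:L2}, the $J_i$ are bounded, and the contribution of $|y-y_i|>z$ tends to zero as $z\to\infty$, uniformly in $i$. Expanding the square around $f_\mu(y)$ gives
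\[
J_m-J_l=\int_{y_l}^{y_m}\big[v_\mu+p_\mu(f-f_\mu)^2\big]dy-\int_{y_l}^{y_m}r_f\,d\mu .
\]
The last integral is at most $(m-l)c_k$. With \eqref{eq:stretch}, this yields
\begin{equation}\label{eq:flux}
\kappa\big(\Psi_j(y_m)-\Psi_j(y_l)\big)+\gamma D_j+\int_{y_l}^{y_m}p_\mu(f-f_\mu)^2\le J_m-J_l+o(1).
\end{equation}
Since $\Psi_j$ and the $J_i$ are bounded, $Q_j:=\int_\RR p_\mu(f-f_\mu)^2$ is finite. Therefore $f(y_i+\cdot)-y_i$ converges locally in $L^2$ to the posterior mean of the symmetric ideal chain, which is odd. So $J_i$ converges, as $|i|\to\infty$, to the corresponding integral for that chain. This integral changes sign under $(y,t)\mapsto(-y,-t)$, and hence $J_i\to0$.

\textit{Step 4: Summing over the messages.} As $|i|\to\infty$, the function $\Psi_j(y_i+\cdot)-\Psi_j(y_i)$ converges locally uniformly to an odd $T_*$-periodic function, whose mean over any period is zero. Thus $\bar\Psi_j(z):=T_*^{-1}\int_z^{z+T_*}\Psi_j$ equals $\Psi_j(y_i)+o(1)$ as $|z|\to\infty$, where $y_i$ is the midpoint nearest to $z$. Now \eqref{eq:flux} gives
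\[
\kappa\big(\bar\Psi_j(z)-\bar\Psi_j(-z)\big)+\gamma D_j+Q_j\le o(1)\qquad(z\to\infty).
\]
Because the $A_j$ cover $\RR$, the function $\sum_j\Psi_j$ is nondecreasing. Summing over $j$ shows that $D_j=Q_j=0$ for all $j$.

So each $A_j$ is an ideal chain and $f_j$ is its posterior mean. Modulo $T_*$, the $A_j$ are $k$ closed arcs of length $T_*/k$ that cover the circle, and therefore they tile it.
\end{proof}

In Model G, the rules obtained from an optimal pair satisfy $g^{-1}(j)\subseteq A_j$ after scaling. By Lemma~\ref{lem:rigid}, $g$ is cyclic with the stated step and the rules are determined. By Fatou's lemma, the original estimator $\phi(j,\cdot)$ has scaled risk at most $c_k$ at the endpoints of its cells. Its conditional expectation given the sample mean has scaled risk exactly $c_k$ there, so the two coincide almost surely. This completes the proof of Theorem~\ref{thm:1}.

In the last part of Theorem~\ref{thm:2}, pass to a subsequence satisfying \eqref{eq:lan}. If $g_n(\theta_0+t\sigma_n)=j$ for infinitely many $n$, then $r_{f_j}(t)\le c_k$. Hence the $A_j$ cover $\RR$, and Lemma~\ref{lem:rigid} applies. Off the cell boundaries, $t$ belongs to only one $A_j$, so $g_n(\theta_0+t\sigma_n)$ is eventually equal to that $j$.

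\appendices
\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}
In the appendices, $C$ denotes absolute constants. Asymptotic notation refers to $k\to\infty$, uniformly over rules, chains and $N$. Note that $e^{-\tau^2/8}=k^{-2}$ and $e^{C\tau}=k^{o(1)}$.

Let $F(u,u',T):=B(u^s\delta_0+u'^s\delta_T)$, where $\delta$ denotes a point mass. With $q_0(y)=u^s\varphi(y)$ and $q_1(y)=u'^s\varphi(y-T)$, the substitution $x=\frac12\ln(q_1/q_0)$ gives
\begin{equation}\label{eq:F}
F(u,u',T)=\int\frac{T^2q_0q_1}{q_0+q_1}\,dy
=(uu')^{s/2}\,Te^{-T^2/8}\int\varphi\Big(\frac{2x-s\ln(u'/u)}{T}\Big)\sech x\,dx .
\end{equation}
For $s=0$ there is no dependence on $u,u'$. In particular,
\[
F_1(T):=F(1,1,T)=\tfrac12T^2e^{-T^2/8}\,\E\sech(TZ/2).
\]

Suppose $r_f(t_1),r_f(t_2)\le\rho$, with $d:=t_2-t_1>0$. By \eqref{eq:basic}, $F_1(d)\le4h^2=\tau^2/k^2$. For $1\le d\le\tau-1$, formula \eqref{eq:F} gives $F_1(d)\ge k^{-2}e^{\tau/4}/C$, which is too large. For $d\le1$ we have $F_1(d)\ge\frac12d^2(1-d^2/8)^2$. This forces first $d=O(h)$ and then $d\le3h$. Hence $d\le3h$ or $d>\tau-1$.

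Suppose $d\le3h$. By dominated convergence, $r=r_f$ is finite and continuous on $[t_1,t_2]$ and smooth in its interior. With $\Delta:=f(t+Z)-t$, differentiation under the integral and the Cauchy--Schwarz inequality give
\[
r''=2-4\E[\Delta Z]+\E[\Delta^2(Z^2-1)]\ge2-4\sqrt r-r=2(1-\sqrt r)^2-3r .
\]
Let $\bar r$ be the maximum of $r$ on $[t_1,t_2]$. Then $r''\ge-3\bar r$, so $\bar r\le\rho+3\bar rd^2/8$. Thus $\bar r\le2\rho\le1/9$. The displayed inequality now shows that $r$ is convex, so $r\le\rho$ on $[t_1,t_2]$. Finally, $\{r_f\le\rho\}$ is closed by Fatou's lemma. \qed

\section{Expansion of the Energy}\label{app:energy}
Call a periodic chain \emph{tame} if $s/2\le u_i\le2$ and $|T_i-\tau|\le1$ for all $i$. The tame parameters form a convex box in $\RR^{2N}$. Put $\omega:=\E U_s^2=1/(1+2s)$ and $\eta:=k^{-5/2}$. Since $\int\sech=\pi$, formula \eqref{eq:F} shows that in the tame range
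\begin{equation}\label{eq:G}
G:=\ln F=\tfrac s2\ln(uu')+\ln\big(T\sqrt{\pi/2}\big)-T^2/8+O(\tau^{-2}).
\end{equation}
The first two derivatives of the error term are also $O(\tau^{-2})$.

\begin{lemma}\label{lem:energy}
For $k\ge k_0$, the energy of a tame $N$-periodic chain is
\begin{equation}\label{eq:energy}
H=\sum_{i=1}^N\big[\omega h^2u_i^{2+s}+F(u_i,u_{i+1},T_i)\big]+\mathcal E,
\end{equation}
where $|\mathcal E|\le N\eta$, $\|\nabla\mathcal E\|_2\le\sqrt N\eta$, and the Hessian of $\mathcal E$ has operator norm at most $\eta$.
\end{lemma}

\begin{proof}
Write $U=U_s$, $p_j=p_{\nu_j}$, $m_j=f_{\nu_j}$ and $p=\sum_jp_j$. By the law of total variance,
\[
v_\mu=\sum_jv_{\nu_j}+W,\qquad W:=\frac1p\sum_{j<l}p_jp_l(m_j-m_l)^2 .
\]
Over one period, the first sum integrates to $\sum_{i=1}^Nh^2u_i^{2+s}\chi(hu_i)$, where $\chi(a):=\E\,\mathrm{Var}(U\mid aU+Z)$. As $U$ is bounded, $\chi$ is smooth, and $\chi(0)=\omega$. Replacing $\chi(hu_i)$ by $\omega$ changes the $i$-th term and its first two derivatives by $O(h^3)$.

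It remains to compare $\int_{x_i}^{x_{i+1}}W$ with $F(u_i,u_{i+1},T_i)$. Let $\xi=(\xi_j)$, with $\xi_j\in\RR^2$, be a direction in parameter space, extended $N$-periodically. Define
\begin{equation}\label{eq:local}
|\xi|_i^2:=\sum_{j\in\ZZ}2^{-|j-i|}\|\xi_j\|_2^2,\qquad\text{so that}\qquad\sum_{i=1}^N|\xi|_i^2=3\sum_{j=1}^N\|\xi_j\|_2^2 .
\end{equation}
Take $i=0$ and $|\xi|_0\le1$. Write $y=x_0+\alpha T_0$ with $\alpha\in[0,1]$. For any quantity $X$, let $[X]$ be the largest absolute value of $X$ and its first two derivatives in direction $\xi$, at fixed $\alpha$. Then $[XX']\le4[X][X']$.

The differences $z_j:=y-x_j$ are linear in the parameters, and $[z_j]\le C\tau2^{|j|}$. Put
\[
S_j:=hu_jUz_j-\tfrac12h^2u_j^2U^2,\qquad a_j:=\E e^{S_j},\qquad q_j:=u_j^s\varphi(z_j).
\]
Then $p_j=q_ja_j$, $m_j-x_j=hu_j\E(Ue^{S_j})/a_j$ and $[S_j]\le Ch\tau4^{|j|}$. Differentiating these formulas gives
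\begin{align}
&[p_j]\le\tau^{C(1+|j|)}p_j,\qquad[m_j-y]\le\tau^{C(1+|j|)}&&\text{for all }j,\label{eq:b1}\\
&[a_j-1]+[m_j-x_j]\le k^{-1+o(1)}&&\text{for }j=0,1.\label{eq:b2}
\end{align}

\textit{Distant cells.} We have $p_0+p_1\ge\frac12\varphi(\tau/2+1)=k^{-2-o(1)}$. For $j\notin\{0,1\}$, let $e_j:=\min\{|j|,|j-1|\}$. Then $p_j\le2\varphi(e_j(\tau-2))\le k^{-7e_j}$. Consequently, for any fixed $C$,
\[
\sum_{j\ne0,1}\tau^{C(1+|j|)}p_j\le k^{-7+o(1)},\qquad\sum_j\tau^{C(1+|j|)}p_j\le k^{o(1)}p .
\]
With \eqref{eq:b1}, these bounds justify termwise differentiation and give $[1/p]\le k^{o(1)}/p$, and likewise with $p_0+p_1$ in place of $p$. They also show that all pairs $(j,l)\ne(0,1)$ together contribute at most $k^{-7+o(1)}$ to $[W]$.

In the remaining term, replacing $p$ by $p_0+p_1$ adds
\[
\frac{p_0p_1(m_1-m_0)^2}{p\,(p_0+p_1)}\sum_{j\ne0,1}p_j ,
\]
which obeys the same bound.

\textit{Adjacent cells.} Put $W_0:=T_0^2q_0q_1/(q_0+q_1)$ and $\zeta:=q_0/(q_0+q_1)$. Then
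\[
\frac{p_0p_1(m_1-m_0)^2}{p_0+p_1}=W_0\cdot\frac{a_0a_1}{\zeta a_0+(1-\zeta)a_1}\cdot\Big(\frac{m_1-m_0}{T_0}\Big)^2 .
\]
Here $[\zeta]\le k^{o(1)}$ and $[W_0]\le k^{o(1)}\min\{q_0,q_1\}\le k^{-2+o(1)}$. By \eqref{eq:b2}, each of the last two factors has the form $1+X$ with $[X]\le k^{-1+o(1)}$. Hence $[W-W_0]\le k^{-3+o(1)}$.

By \eqref{eq:F}, $\int_\RR T_0W_0\,d\alpha=F(u_0,u_1,T_0)$. For $\alpha\notin[0,1]$,
\[
[T_0W_0]\le(\tau(1+|\alpha|))^C\varphi\big((\tau-1)\max\{|\alpha|,|\alpha-1|\}\big),
\]
and this integrates to at most $k^{-8+o(1)}$. Altogether,
\[
\Big[\int_{x_0}^{x_1}W\,dy-F(u_0,u_1,T_0)\Big]\le k^{-3+o(1)} .
\]
By homogeneity in $\xi$, the error for the $i$-th spacing has $d$-th directional derivative at most $k^{-3+o(1)}|\xi|_i^d$ in absolute value, for $d=0,1,2$. Summing over $i$ and using \eqref{eq:local} proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop} and Lemma~\ref{lem:chain}}\label{app:chain}

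\subsection{Equally Spaced Chains}
Let $H_1(u,T)$ be the energy of the $1$-periodic chain. Then $\beta_s(T)=(T/\tau)^{-s}H_1(T/\tau,T)$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:beta}
\beta_s(T)=\frac{\omega T^2}{4k^2}+F_1(T)+O(\eta)\qquad(|T-\tau|\le1),
\end{equation}
with the same error bound for the first two derivatives. By \eqref{eq:G}, $F_1'=-(1+o(1))\tau F_1/4$ and $F_1''>0$. Hence $\beta_s$ is strictly convex. Moreover, $k^2F_1(\tau-1)\to\infty$ and $k^2F_1(\tau+1)\to0$, so $\beta_s'$ changes sign. The minimizer $T_*$ is thus unique and interior.

The equation $\beta_s'(T_*)=0$ and \eqref{eq:G} give
\[
F_1(T_*)=\frac{2\omega+o(1)}{k^2},\qquad T_*^2=16\ln k+4\ln(2\pi\omega^{-2}\ln k)+o(1).
\]
Substitution in \eqref{eq:beta} proves Proposition~\ref{prop}.

Define $\lambda:=\partial_uH_1(u_*,T_*)$ and $\kappa:=-\partial_TH_1(u_*,T_*)$. The equation $\beta_s'(T_*)=0$ says exactly that $\lambda-\kappa\tau=sb_k$. The tangent plane of $H_1$ at $(u_*,T_*)$ is therefore
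\[
\Lambda(u,T):=(1-s)c_k+\lambda u-\kappa T .
\]
By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:mult}
\lambda=(2-s+o(1))h^2,\qquad\kappa\tau=(2\omega+o(1))h^2 .
\end{equation}
In particular, $k^{-2}=o(\kappa)$ and $\kappa=o(h^2)$. This proves all the claims of Lemma~\ref{lem:chain} except \eqref{eq:chain}, which reads $H\ge\sum_i(\Lambda(u_i,T_i)+\gamma d_i)$.

\subsection{Tame Chains}
The function $H$ is invariant under cyclic shifts of the indices, and equals $NH_1$ on constant sequences. Its tangent plane at the ideal chain is therefore exactly $\sum_i\Lambda(u_i,T_i)$. So $H-\sum_i\Lambda(u_i,T_i)$ is the sum of the first-order Taylor remainders of the terms in \eqref{eq:energy}. We bound these one at a time.

The remainder of $\omega h^2u_i^{2+s}$ is at least $\frac12h^2(u_i-u_*)^2$.

For $F(u_i,u_{i+1},T_i)$, put $a:=|T_i-T_*|\le2$ and $b:=|u_i-u_*|+|u_{i+1}-u_*|$. Let $x$ be the increment of $G=\ln F$ from the ideal point, and let $F_*:=F(u_*,u_*,T_*)=(2\omega+o(1))k^{-2}$. The Hessian of $G$ is bounded by \eqref{eq:G}, so the remainder is at least
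\[
F_*\big(e^x-1-x-C(a^2+b^2)\big).
\]
If $a\le b$, this is at least $-2CF_*b^2$. If $a>b$, then \eqref{eq:G} gives $|x|\ge\tau a/5$, and so
\[
e^x-1-x\ge\tfrac13\min\{x^2,|x|\}\ge\tau a^2/30 .
\]
In both cases the remainder is at least $F_*(a^2-(2C+1)b^2)$ for large $k$.

Adding the remainder of $\mathcal E$, we obtain, with a new constant $C$,
\[
H-\sum_i\Lambda(u_i,T_i)\ge\Big(\frac{h^2}2-CF_*-\eta\Big)\sum_i(u_i-u_*)^2+(F_*-\eta)\sum_i(T_i-T_*)^2 .
\]
Since $2\omega\ge2/3$ and $k^2h^2\to\infty$, both coefficients exceed $\gamma$. This proves \eqref{eq:chain} for tame chains.

\subsection{Arbitrary Chains}
Consider a finite chain, or a periodic chain that is not tame. Call a cell \emph{light} if $u_i<s/2$, which can happen only for $s=1$. Delete the light cells, and split the chain at these cells and at all spacings $T_i>\tau+1$. What remains is a collection of finite \emph{runs}. By \eqref{eq:basic},
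\begin{equation}\label{eq:runs}
H\ge\sum_{\text{runs }\nu}B(\nu),
\end{equation}
where in the periodic case the runs are counted modulo the period.

Let $\nu$ be the measure of a run with cells $l,\dots,m$. Repeat it periodically with closing spacing $T':=\tau+\frac12$. This gives a tame chain with measure $\tilde\nu$, energy $\tilde H$ and period interval $\I:=[x_l-T'/2,x_m+T'/2]$.

For $y\in\I$ we have $p_\nu(y)\ge k^{-2-o(1)}$, while $\int_{|t-y|>\tau}|t-y|\varphi(y-t)\,d\nu(t)\le k^{-8+o(1)}$. Hence $|f_\nu(y)-y|\le2\tau$. Substituting $f_\nu(y)$ into the minimum that defines $v_{\tilde\nu}(y)$ gives
\[
\tilde H-B(\nu)\le\int_\I\int(2\tau+|y-t|)^2\varphi(y-t)\,d(\tilde\nu-\nu)(t)\,dy
\le C\tau^2e^{-(T'/2-2h)^2/2}=o(k^{-2}).
\]
Here we used that $\tilde\nu-\nu$ has bounded mass on unit intervals and lies at distance at least $T'/2-2h$ from $\I$.

Apply the tame case to $\tilde\nu$. We have $\Lambda(u_m,T')=\Lambda(u_m,T_m)+\kappa(T_m-T')$ and $\gamma d_m+o(k^{-2})\le\kappa/2$. Therefore
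\begin{equation}\label{eq:onerun}
B(\nu)\ge\sum_{i=l}^m\big(\Lambda(u_i,T_i)+\gamma d_i\big)+\kappa(T_m-\tau-1).
\end{equation}
The last term is positive if $T_m>\tau+1$, which includes the end of a finite chain. Otherwise cell $m+1$ is light, and the term is at least $-2\kappa$. By \eqref{eq:mult}, every light cell satisfies
\[
\Lambda(u_i,T_i)+\gamma d_i\le\frac\lambda2-\kappa(\tau-1)+\gamma=-\Big(\frac16+o(1)\Big)h^2\le-2\kappa .
\]
Each light cell follows at most one run. Summing \eqref{eq:onerun} over the runs and using \eqref{eq:runs} thus proves \eqref{eq:chain}. \qed

\end{document}
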